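\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}

\newtheorem{thm}{Theorem}

\title{A short proof that extension complexity is additive\\ for products with a pyramid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    Tiwary, Weltge and Zenklusen showed that linear extension complexity is additive on Cartesian products of two
    polytopes if one factor is a pyramid.
    We give a simpler proof, which reads the result off a single block triangular submatrix of the slack matrix.
\end{abstract}

\section{Introduction}
The \emph{linear extension complexity} $\xc(P)$ of a non-empty polytope $P$ is the least $r$ such that $P$ is an affine
image of a polytope with $r$ facets.
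Numbers of facets add up under Cartesian products, and so $\xc(P \times Q) \le \xc(P) + \xc(Q)$.
Grande, Padrol and Sanyal recorded the conjecture that this bound is always attained, and verified it when one factor is
a simplex~\cite[Conj.~1, Cor.~2.4]{GPS}.
The conjecture was disproved in 2026 by Shitov (see the account in~\cite[Sec.~1]{Liu}) and independently by
Liu~\cite{Liu}, who showed that the gap can be arbitrarily large.
This note concerns the following positive result.

\begin{thm}[Tiwary, Weltge and Zenklusen~\cite{TWZ}]
    \label{thmMain}
    If at least one of the non-empty polytopes $P$ and $Q$ is a pyramid, then $\xc(P \times Q) = \xc(P) + \xc(Q)$.
\end{thm}

The only earlier proof we know of is the original one.
It supposes that the slack matrix of $P \times Q$ is a sum of too few nonnegative rank-one matrices, and refutes this in
four claims.
The first splits the summands into two classes and determines their exact sizes.
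From these sizes, the second infers that some summand serves both factors, and the third that each member of one class is
indispensable in a whole family of submatrices.
The fourth derives the contradiction.

Our proof needs neither the partition, nor exact sizes, nor indispensability.
The saving comes from counting at a vertex of the base before looking at the apex.
This first count either gives the theorem at once or singles out one summand, and that summand vanishes on a submatrix
which by itself requires $\xc(P) + \xc(Q) - 1$ summands.
We keep the slack matrix setting of~\cite{TWZ}, as well as two observations made there: the zero block at the apex keeps
summands apart (their Claim~1), and a summand serving a facet of $P$ vanishes over the vertices of that facet (their
Claim~4).
Observations of this kind also appear in the proof of~\cite[Lem.~3.1]{GPS}.

Section~\ref{secPrel} fixes notation and recalls Yannakakis' theorem, the only cited result on which we rely.
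Section~\ref{secProof} contains the proof.

\section{Preliminaries}
\label{secPrel}
A point has extension complexity $0$, so Theorem~\ref{thmMain} is trivial if a factor is a point.
From now on, $P$ and $Q$ have positive dimension.
We call $Q$ a \emph{pyramid} if $Q = \conv(B \cup \{v\})$ for a polytope $B$, the \emph{base}, and a point $v$ outside the
affine hull of $B$, the \emph{apex}.
The base is then the only facet of $Q$ that does not contain $v$.

The \emph{slack matrix} $S$ of $P$ has a row for each facet $F$ and a column for each vertex $x$.
Its entry $S_{F,x} \ge 0$ is the slack of $x$ in a fixed inequality defining $F$, and it is zero exactly if $x \in F$.
The \emph{nonnegative rank} $r_+(M)$ of a nonnegative matrix $M$ is the least number of nonnegative rank-one matrices with
sum $M$.
Yannakakis' theorem~\cite{Y} (see~\cite[Thm.~2.6]{FKPT} for this form) says that $\xc(P) = r_+(S)$ for every polytope $P$
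of positive dimension.

Suppose that a matrix $A$ is written as a sum of nonnegative rank-one matrices.
We say that a summand \emph{meets} a row, a column or a submatrix of $A$ if it has a positive entry there.
Two standard facts will be used.
\begin{enumerate}
    \item[(a)] Every submatrix $M$ of $A$ is met by at least $r_+(M)$ summands.
    \item[(b)] If $A_{i,j} = 0$, then no summand meets both row $i$ and column $j$.
\end{enumerate}
For~(a), restrict the sum to $M$.
For~(b), note that a nonnegative rank-one matrix meeting row $i$ and column $j$ is positive at $(i,j)$.

Finally, let $S$ and $T$ be the slack matrices of $P$ and $Q$.
The vertices of $P \times Q$ are the pairs $(x,y)$ of vertices of $P$ and $Q$.
Its facets are the sets $F \times Q$ and $P \times G$, where $F$ is a facet of $P$ and $G$ is a facet of $Q$.
Accordingly, its slack matrix $A$ consists of \emph{$P$-rows} $F$ and \emph{$Q$-rows} $G$, with entries
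\[
    A_{F,(x,y)} = S_{F,x} \qquad \text{and} \qquad A_{G,(x,y)} = T_{G,y}.
\]
We write $(x,\cdot)$ for the columns with first component $x$, and $(\cdot,y)$ for those with second component $y$.

\section{Proof of Theorem~\ref{thmMain}}
\label{secProof}
By symmetry, let $Q$ be the pyramid, with base $B$ and apex $v$.
Write $A$ as a sum of $r$ nonnegative rank-one matrices.
By Yannakakis' theorem and the upper bound from the introduction, it suffices to show that $r \ge r_+(S) + r_+(T)$.

Choose a vertex $b$ of $B$.
By~(a), at least $r_+(S)$ summands meet the copy of $S$ formed by the $P$-rows and the columns $(\cdot,b)$.
Since the $Q$-rows contain a copy of $T$, at least $r_+(T)$ summands meet a $Q$-row.
If no summand is counted twice, we are done.

Otherwise, some summand $R$ meets a $P$-row $F$, a $Q$-row $G$, and one of the columns $(\cdot,b)$.
By~(b) we have $b \notin G$.
Hence $G \ne B$, and so $v \in G$.
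Choose a vertex $u$ of $F$.
Row $G$ is zero in the columns $(\cdot,v)$ and row $F$ is zero in the columns $(u,\cdot)$, so by~(b) the summand $R$ meets
none of these columns.
In particular, $R$ does not meet the submatrix
\begin{center}
    \begin{tikzpicture}
        \fill[blue!20] (0,1) rectangle (2.6,2);
        \fill[red!25] (2.6,0) rectangle (5.2,1);

        \draw (0,0) rectangle (5.2,2);
        \draw (0,1) -- (5.2,1);
        \draw (2.6,0) -- (2.6,2);

        \node at (1.3,1.5) {$S$};
        \node at (3.9,1.5) {$*$};
        \node at (1.3,0.5) {$\mathbb{O}$};
        \node at (3.9,0.5) {$T'$};

        \node[above] at (1.3,2) {\small $(\cdot,v)$};
        \node[above] at (3.9,2) {\small $(u,y),\ y \ne v$};
        \node[left] at (0,1.5) {\small $P$-rows};
        \node[left] at (0,0.5) {\small $Q$-rows except $B$};
    \end{tikzpicture}
\end{center}
of $A$, where $T'$ is $T$ without row $B$ and column $v$.
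All nonzero entries of $T$ outside $T'$ lie in the single row $B$, so $r_+(T) \le r_+(T') + 1$.

By~(a), at least $r_+(S)$ summands meet the block $S$ and at least $r_+(T')$ meet the block $T'$.
By~(b) and the zero block, none meets both.
Counting $R$ as well, we obtain
\[
    r \;\ge\; r_+(S) + r_+(T') + 1 \;\ge\; r_+(S) + r_+(T),
\]
as required. \qed

\end{document}
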